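\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm,mathtools,booktabs,cite}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tO}{\widetilde{\mathcal O}}
\DeclareMathOperator{\diag}{diag}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Conflict Avoidance without Nondegeneracy:\\ MGDA Is Lipschitz under Random Loss Scales}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In multi-objective learning, the multi-gradient descent algorithm (MGDA) turns a matrix of gradients into a conflict-avoidant (CA) direction. This map is only $1/2$-H\"older continuous, and its known Lipschitz bounds blow up near degenerate matrices. We show that this irregularity is tied to exceptional choices of the scales of the losses. For \emph{every} gradient matrix, multiplying the losses by independent uniform numbers in $(0,1)$ gives a matrix at which the exact MGDA direction is Lipschitz against \emph{all} perturbations, with expected constant below $6$. The bound does not depend on the dimension, the number of objectives or the size of the gradients. We also prove a tail bound for arbitrarily mild rescalings, asymptotically sharp within a factor of two. Under such rescaling, the mean-square error of the mini-batch CA direction drops from order $b^{-1/2}$ to $\tO(b^{-1})$ at batch size $b$. We then determine the cost of conflict avoidance at fixed scales. For any number of objectives with Lipschitz Hessians, a lazy method stays within $\delta$ of the CA direction at every point of its path using $\tO(\delta^{-1})$ gradient-matrix queries and $\tO(\delta^{-5})$ samples. Both counts are optimal in $\delta$ up to the logarithmic factors hidden by $\tO$.
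\end{abstract}

\section{Introduction}
Multi-objective learning (MOL) trains one model against several losses at once, as in multi-task learning~\cite{sener}.

Let $S=(z_1,\dots,z_n)$ be the training data, and let $f_{z,m}(x)$ be the loss of the model $x\in\R^p$ on the point $z$ for objective $m\in[M]$, with $M\ge2$. Writing $f_{S,m}$ for the average of $f_{z,m}$ over $S$, the empirical problem is
\begin{equation}
\min_{x\in\R^p}F_S(x)\coloneqq\bigl(f_{S,1}(x),\dots,f_{S,M}(x)\bigr)^\top .
\end{equation}

A step that lowers one loss may raise another. MGDA~\cite{mukai,fliege,desideri} prevents this by following the conflict-avoidant (CA) direction $d_Q$, the negative of the shortest convex combination of the columns of the gradient matrix $Q$. In practice $Q$ is inexact. It is noisy when it comes from a mini-batch, as in the stochastic multi-gradient (SMG) method~\cite{smg}, and stale when it comes from an earlier model. The batch size and the frequency of subproblem solves are therefore chosen from an estimate of the form
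\begin{equation}
\|d_{Q'}-d_Q\|\le C\|Q'-Q\|^{c}.
\end{equation}

In general $c=1/2$ is the best exponent~\cite{svaiter,three,more}. Huang and Chen~\cite{more} obtained $c=1$ for matrices whose columns are quantitatively affinely independent. Their MoRe method skips the solve when this condition fails. The condition excludes repeated objectives and all problems with $M>p+1$. Their per-iterate CA guarantee covers $M=2$, and they leave $M>2$ open. Two questions remain. How common are the subproblems on which the exponent $1/2$ is felt? How many solves can be skipped without losing conflict avoidance? We answer both for all $M$ and $p$.

\subsection{Related work}
\noindent\textbf{Stochastic MOL.} With linearly growing batches, SMG~\cite{chen26} and MoRe~\cite{more} converge at rate $\tO(T^{-1})$. Adaptive sampling gives direction error $\mathcal O(T^{-1})$ on average over the iterates~\cite{yang}. Per-iterate guarantees appear in~\cite{three,zhang,more}; those for SMG and MoRe decay as the inverse square root of the batch size. PSMGD~\cite{psmgd} solves the subproblem periodically and is analyzed for convergence. Random loss weights were used for linear scalarization in~\cite{rlw}.\\
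\textbf{Continuity of the CA direction map.} The MGDA weights are not Lipschitz~\cite{zhou}, although this was assumed in~\cite{smg}. Regularizing the subproblem makes them Lipschitz~\cite{moco,zhang}, but the resulting direction need not be a common descent direction. Classical sensitivity theory provides a pointwise Lipschitz constant for each fixed instance, with no uniform control of its size~\cite{robinson,mestres}.\\
\textbf{Perturbed and parametric optimization.} Quadratic growth under generic linear perturbations is known qualitatively~\cite{dil}. Smoothed analyses of related condition numbers add Gaussian noise to all entries and give bounds polynomial in the dimensions~\cite{dst,fw}. We perturb only the column lengths, which leaves the Pareto set unchanged, and obtain absolute constants. Our proof uses the sliding paraboloids of the Alexandrov--Bakelman--Pucci method~\cite{savin} and the shift property of exponential noise~\cite{kv}. It is a continuous analogue of Ta-Shma's proof of the isolation lemma~\cite{tashma}. Our lazy method is related to~\cite{giesen}, where $\mathcal O(\tau^{-1/2})$ solutions keep an optimality gap below $\tau$ along a prescribed parameter interval. In our setting the path is itself generated by the solutions.

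\subsection{Our contributions}
\noindent\textbf{Dimension-free regularity of the CA direction.} Theorem~\ref{thm:main} bounds the Lipschitz constant at a randomly rescaled matrix, with no assumption on the matrix, and shows that the bound is sharp.\\
\textbf{Per-iterate CA accuracy under random scales.} Theorem~\ref{thm:smg} gives per-iterate mean-square error $\tO(b^{-1})$ at batch size $b$ for every $M$, measured against the CA direction of the rescaled losses. The $\tO(T^{-1})$ convergence rate is retained.\\
\textbf{Optimal cost at fixed scales.} Theorem~\ref{thm:lazy} skips solves while keeping a per-iterate guarantee for the original CA direction, for every $M$. Theorem~\ref{thm:lower} gives matching lower bounds. Table~\ref{tab:cmp} compares these results with earlier ones.

\begin{table}[t]
\caption{Cost of CA error $\delta$ along the whole path, for fixed $M$ and stationarity tolerance, up to logarithms. The SMG row follows from the H\"older bound. $^\dagger$In mean square on each step. $^\ddagger$With Lipschitz Hessians.}
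\label{tab:cmp}
\centering\footnotesize
\setlength{\tabcolsep}{4pt}
\begin{tabular}{lcccc}
\toprule
Result & $M$ & Scales & Queries & Samples\\
\midrule
SMG~\cite{smg,three} & any & fixed & $\delta^{-2}$ & $\delta^{-6}$\\
MoRe~\cite{more} & $2$ & fixed & not given & not given\\
\midrule
\bf Rescaled SMG, Thm~\ref{thm:smg}$^\dagger$ & any & random & $\delta^{-1}$ & $\delta^{-3}$\\
\bf Lazy SMG, Thm~\ref{thm:lazy}$^\ddagger$ & any & fixed & $\delta^{-1}$ & $\delta^{-5}$\\
\bf Lower bound, Thm~\ref{thm:lower}$^\ddagger$ & $2$ & fixed & $\delta^{-1}$ & $\delta^{-5}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Problem Setup}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, $\Delta^M$ for the probability simplex, and $J(x)\coloneqq[\nabla f_{S,1}(x),\dots,\nabla f_{S,M}(x)]$. A model $x$ is Pareto stationary when
\begin{equation}
R_S(x)\coloneqq\min_{\lambda\in\Delta^M}\|J(x)\lambda\|^2
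\end{equation}
vanishes.

\subsection{Multi-gradient descent algorithm (MGDA)}
For $Q=[q_1,\dots,q_M]\in\R^{p\times M}$, put
\begin{equation}
\lambda_Q^*\in\mathop{\arg\min}_{\lambda\in\Delta^M}\|Q\lambda\|,\quad
d_Q\coloneqq-Q\lambda_Q^*,\quad r(Q)\coloneqq\|d_Q\|.
\label{eq:sub}
\end{equation}
MGDA moves along $d(x)\coloneqq d_{J(x)}$. We use four standard facts~\cite{fliege,svaiter}. For $\lambda\in\Delta^M$ and any $Q'$ whose columns are within $\eta$ of those of $Q$ (for example, $\eta=\|Q'-Q\|$),
\begin{align}
\langle Q\lambda,d_Q\rangle&\le-r(Q)^2,\label{eq:P1}\\
\|Q\lambda+d_Q\|^2&\le\|Q\lambda\|^2-r(Q)^2,\label{eq:P2}\\
|r(Q')-r(Q)|&\le\eta,\label{eq:P3}\\
\|d_{Q'}-d_Q\|^2&\le\bigl(r(Q)+r(Q')\bigr)\eta.\label{eq:P4}
\end{align}
The first is the optimality condition of~\eqref{eq:sub}, and expanding the square gives the second. The third is the triangle inequality. For the fourth, add $\langle d_Q,d_{Q'}\rangle\ge r(Q)^2-r(Q)\eta$, which follows from~\eqref{eq:P1}, to its counterpart with $Q$ and $Q'$ exchanged.

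\subsection{Stochastic gradients and CA accuracy}
A \emph{query} at $x$ draws a fresh mini-batch $Z$, forms its average gradient matrix $\nabla F_Z(x)$, and solves one subproblem of the form~\eqref{eq:sub}. It costs $|Z|$ \emph{samples}. SMG makes one query per update.

The CA direction distance of an update $d_t$ at $x_t$ is $\|\E[d_t-d(x_t)]\|^2$~\cite{three,more}. We work with the mean-square error, which dominates it, and with the following guarantee on whole steps.

\begin{definition}[$\delta$-CA path]
A polygon $x_{k+1}=x_k+\alpha_kd_k$ with $\alpha_k>0$ is a $\delta$-CA path if $\|d_k-d(y)\|\le\delta$ for every $k$ and every $y\in[x_k,x_{k+1}]$.
\end{definition}

However finely such a path is cut into steps, every update is within $\delta$ of the CA direction at its own iterate, and the added iterates need no solve. The number of queries needed to build the path thus measures the aggregation cost of per-iterate conflict avoidance independently of the step size.

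\section{Stochastic MGDA without Nondegeneracy}
We begin with the regularity theorem, then describe two methods, and finally state their guarantees. Proofs are in Appendix~\ref{app:proof}.

\subsection{Continuity properties of the CA direction mapping}
Define the Lipschitz constant of the direction map at $Q$ by
\begin{equation}
\kappa(Q)\coloneqq\sup_{Q'\ne Q}\frac{\|d_{Q'}-d_Q\|}{\|Q'-Q\|}.
\end{equation}
The supremum ranges over all of $\R^{p\times M}$, so $Q'$ may be degenerate or far from $Q$. We control $\kappa$ through a growth condition at the optimal weight.

\begin{definition}[$\beta$-isolation]\label{def:iso}
For $\beta>0$, the matrix $Q$ is $\beta$-isolated if, for some minimizer $\lambda_Q^*$ and all $\lambda\in\Delta^M$,
\begin{equation}
\|Q\lambda\|^2\ge r(Q)^2\bigl(1+\beta\|\lambda-\lambda_Q^*\|^2\bigr).
\label{eq:iso}
\end{equation}
\end{definition}

The $\mu$-nondegeneracy of~\cite{more} requires $\|Qv\|^2\ge\mu\|v\|^2$ whenever $\mathbf 1^\top v=0$. By~\eqref{eq:P2}, it implies isolation with $\beta=\mu/r(Q)^2$ if $r(Q)>0$. Isolation is much weaker, since it can hold at rank one and for arbitrarily large $M$.

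\begin{lemma}[Isolation implies a Lipschitz bound]\label{lem:lip}
If $Q$ is $\beta$-isolated, then for every $Q'$,
\begin{align}
\|d_{Q'}-d_Q\|&\le(4+\beta^{-1/2})\|Q'-Q\|,\\
r(Q)\|\lambda_{Q'}^*-\lambda_Q^*\|&\le(2+2\beta^{-1})\|Q'-Q\|.
\end{align}
\end{lemma}

Multiplying loss $m$ by $w_m>0$ replaces $Q$ by $QW$, where $W=\diag(w_1,\dots,w_M)$. This changes neither the Pareto optimal points, nor the Pareto stationary points, nor the cone of common descent directions. For $s>0$, write $W\sim\mathcal W_s$ if
\begin{equation}
w_m=U_m^{\,s},\qquad U_1,\dots,U_M\ \text{i.i.d. uniform on }(0,1).
\end{equation}
The scales are uniform for $s=1$ and tend to $1$ as $s\to0$.

\begin{lemma}[Random scales isolate the weight]\label{lem:iso}
Let $W\sim\mathcal W_s$. For every $Q$ and every $\beta>0$, the matrix $QW$ is $\beta$-isolated with probability at least $e^{-\beta/s}$.
\end{lemma}

The proof rests on the fact that $-\log r(QW)$ is a convex function of the variables $-\log w_m$, with the MGDA weight as its gradient. Isolation holds wherever a paraboloid touches this function from above. The two lemmas yield our main result.

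\begin{theorem}[Dimension-free Lipschitz regularity]\label{thm:main}
Let $W\sim\mathcal W_s$. For all $p$ and $M$, every $Q\in\R^{p\times M}$ and every $\Lambda>0$,
\begin{equation}
\PP\bigl(\kappa(QW)>4+\Lambda\bigr)\le1-e^{-1/(s\Lambda^2)}\le\frac1{s\Lambda^2},
\label{eq:tail}
\end{equation}
and consequently
\begin{equation}
\E\,\kappa(QW)\le4+\sqrt{\pi/s}.
\label{eq:mean}
\end{equation}
Conversely, for every $\Lambda>0$ there is $Q\in\R^{2\times2}$ with
\begin{equation}
\PP\bigl(\kappa(QW)\ge\Lambda\bigr)\ge1-(1+\Lambda^{-2})^{-1/(2s)}.
\label{eq:sharp}
\end{equation}
\end{theorem}

As $\Lambda\to\infty$, the right side of~\eqref{eq:sharp} is asymptotic to $1/(2s\Lambda^2)$. Hence the worst tail over all dimensions and all numbers of objectives is asymptotically within a factor of two of the worst tail for two objectives in the plane.

\subsection{Rescaled and lazy methods}
\noindent\textbf{Rescaled SMG.} At iteration $t$, draw $W_t\sim\mathcal W_s$ and a mini-batch $Z_t$, independently of each other and of the past. With $Q_t=\nabla F_{Z_t}(x_t)$, set
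\begin{equation}
d_t=d_{Q_tW_t},\qquad x_{t+1}=x_t+\alpha d_t.
\label{eq:rsmg}
\end{equation}
The corresponding full-batch direction is $d^{W_t}(x)\coloneqq d_{J(x)W_t}$. It is an exact common descent direction for the original losses at every nonstationary $x$. By~\eqref{eq:P1}, it lowers each of them at a rate of at least $w_{\min}\sqrt{R_S(x)}$ per unit length, where $w_{\min}=\min_mw_m$. The best possible common rate is $\sqrt{R_S(x)}$. Since $\E w_{\min}\ge(eM)^{-s}$ by~\eqref{eq:wmin} below, little is lost when $s\log(eM)$ is small.

\noindent\textbf{Lazy SMG.} Suppose now that the scales are prescribed. The switching rule of MoRe has no CA guarantee for $M\ge3$. For example, $Q=[1,1,-1]$ fails the nondegeneracy test at every threshold, and the uniform fallback returns $-1/3$ although $d_Q=0$. Algorithm~\ref{alg:lazy} uses a different test. It keeps the current direction until the current weight has become suboptimal by about $\delta^2$, and it locates that point by bisection. Its constants are defined in the next subsection.

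\begin{algorithm}[t]
\caption{Lazy SMG}\label{alg:lazy}
\begin{algorithmic}[1]
\State \textbf{input} $x_0$, tolerances $\delta,\epsilon$, batch size $b$.
\State Set $\tau=\delta^2/9$, $\bar\ell=\sqrt{\tau/K}$, $\underline\ell=\tau/(4LB)$.
\For{$k=0,1,\dots$}
\State Query at $x_k$ to get a weight $\lambda_k$ and direction $d_k$.
\State \textbf{if} $\|d_k\|\le\epsilon$ \textbf{then output} the path and stop.
\State Set $u_k=d_k/\|d_k\|$, $\ell_-=0$, $\ell_+=\bar\ell$.
\If{$\Call{Gap}{\bar\ell}>\tau$}
\While{$\ell_+-\ell_->\underline\ell$}
\State Set $\ell=(\ell_-+\ell_+)/2$.
\State \textbf{if} $\Call{Gap}{\ell}>\tau$ \textbf{then} $\ell_+=\ell$ \textbf{else} $\ell_-=\ell$.
\EndWhile
\EndIf
\State Set $\ell_k=\ell_+$ and $x_{k+1}=x_k+\ell_ku_k$.
\EndFor
\Statex \textsc{Gap}$(\ell)$ queries at $x_k+\ell u_k$ to get a matrix $Q$ and returns $\|Q\lambda_k\|^2-r(Q)^2$.
\end{algorithmic}
\end{algorithm}

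\subsection{Theoretical analysis}
The first three assumptions are those of~\cite{more}.

\begin{assumption}[Lower bounds and smoothness]\label{as:smooth}
Each $f_{S,m}$ is bounded below and has an $L$-Lipschitz gradient, $L>0$. Put $\Delta_0\coloneqq\min_m\bigl(f_{S,m}(x_0)-\inf f_{S,m}\bigr)$.
\end{assumption}
\begin{assumption}[Sampling]\label{as:var}
Samples are drawn independently and uniformly from $S$, and $\E_z\|\nabla f_{z,m}(x)-\nabla f_{S,m}(x)\|^2\le\sigma^2$ for all $x,m$ and some $\sigma>0$.
\end{assumption}
\begin{assumption}[Bounded gradients]\label{as:bdd}
$\|\nabla f_{z,m}(x)\|\le B$ for all $z\in S$, $m$ and $x$.
\end{assumption}
\begin{assumption}[Lipschitz Hessians]\label{as:hess}
Each $\nabla^2f_{S,m}$ exists and is $H$-Lipschitz. Put $K\coloneqq L^2+BH$.
\end{assumption}

None of them restricts how the gradients of different objectives are placed relative to each other.

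\begin{theorem}[Per-iterate CA error under random scales]\label{thm:smg}
Let Assumptions~\ref{as:smooth}--\ref{as:bdd} hold and $0<\alpha\le1/(2L)$. Put $v_t=M\sigma^2/|Z_t|$ and
\[
\Phi(v)\coloneqq v\Bigl(34+\frac2s\log\bigl(1+2B/\sqrt v\bigr)\Bigr).
\]
Then the iterates~\eqref{eq:rsmg} satisfy, for every $t$,
\begin{align}
&\E\|d_t-d^{W_t}(x_t)\|^2\le\Phi(v_t),\label{eq:ca}\\
&\E\sup_{y\in[x_t,x_{t+1}]}\|d_t-d^{W_t}(y)\|^2\notag\\
&\hspace{22mm}\le2\Phi(v_t)+2\Phi(M\alpha^2L^2B^2),\label{eq:edge}
\end{align}
and, for every $T\ge1$,
\begin{equation}
\frac1T\sum_{t<T}\E R_S(x_t)\le(eM)^{2s}\Bigl(\frac{8\Delta_0}{\alpha T}+\frac4T\sum_{t<T}v_t\Bigr).
\label{eq:conv}
\end{equation}
\end{theorem}

Take $s=1/\log(eM)$, $\alpha=\Theta(1)$ and $|Z_t|=\Theta(t+1)$. The convergence rate for the original losses is then $\tO(T^{-1})$, and the per-iterate error is $\tO((t+1)^{-1})$. At fixed scales, \cite{three,more} give $\mathcal O((t+1)^{-1/2})$. The choice $\alpha=\widetilde\Theta(\delta)$, $|Z_t|=\widetilde\Theta(\delta^{-2})$ gives the entry in Table~\ref{tab:cmp}. The change of reference direction in~\eqref{eq:ca} is essential, by Theorem~\ref{thm:lower}(c). The remaining results concern the original direction $d(x)$.

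\begin{theorem}[Conflict avoidance with few solves]\label{thm:lazy}
Let Assumptions~\ref{as:smooth}--\ref{as:hess} hold, $0<\delta\le\epsilon\le B$ and $\gamma\in(0,1)$. There are integers
\begin{align}
N_{\rm q}&=\mathcal O\Bigl(\frac{\sqrt K\Delta_0/\epsilon+B}{\delta}\log\frac{2B}\delta\Bigr),\\
b&=\mathcal O\Bigl(\frac{B^4}{\delta^4}\log\frac{MN_{\rm q}}\gamma\Bigr),
\end{align}
with absolute implied constants, for which the following holds with probability at least $1-\gamma$. Algorithm~\ref{alg:lazy} stops within $N_{\rm q}$ queries, its output is a $\delta$-CA path, every objective decreases along the path, and $R_S\le4\epsilon^2$ at its endpoint.
\end{theorem}

The number of solves does not depend on $M$ or $p$. Up to the logarithm, it has the order $1/\delta$ that a Lipschitz direction field would give. The H\"older behavior can force individual steps of length about $\delta^2$, but the proof shows that such steps are few.

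\begin{theorem}[Lower bounds]\label{thm:lower}
There are absolute constants $C,c>0$ with the following property. Consider the problems with $M=p=2$ that satisfy Assumptions~\ref{as:smooth}--\ref{as:hess} with $L,\Delta_0,\sigma,B,H\le C$. Let $\epsilon=1/5$ and $\delta\le c$. Consider any randomized method that sees the problem only through the matrices returned by adaptively chosen queries. Suppose that on each problem, with probability at least $3/4$, it outputs a $\delta$-CA path from $x_0$ to a point with $R_S\le4\epsilon^2$.
\begin{enumerate}
\item[(a)] In the worst case it uses at least $c\delta^{-5}$ samples. It also needs $c\delta^{-1}$ queries, even if they return $J(x)$ exactly.
\item[(b)] If Assumption~\ref{as:hess} is dropped from the class, these bounds become $c\delta^{-6}$ and $c\delta^{-2}$.
\item[(c)] Separately, for every $b\ge1$, any estimator of $d(x_0)$ from $b$ samples has mean-square error at least $cb^{-1/2}$ on some problem in the class.
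\end{enumerate}
\end{theorem}

Thus Theorem~\ref{thm:lazy} is optimal in $\delta$ up to logarithms, and Assumption~\ref{as:hess} cannot be removed from it.

\section{Conclusion}
The $1/2$-H\"older behavior of MGDA is confined to rare loss scales. At a randomly rescaled gradient matrix, the exact direction map has a Lipschitz constant whose tail is bounded independently of the problem. At fixed scales and with Lipschitz Hessians, following the CA direction to accuracy $\delta$ takes $\widetilde\Theta(\delta^{-1})$ queries and $\widetilde\Theta(\delta^{-5})$ samples, for any number of objectives. Theorem~\ref{thm:main} needs the scales to be independent of the matrix, which is why~\eqref{eq:rsmg} redraws them. We do not know whether one draw can serve a whole run. We also do not claim that the dependence on $\epsilon$ in Theorem~\ref{thm:lazy} is optimal, and we have not evaluated the methods empirically.

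\onecolumn
\appendices
\section{Notation}
Table~\ref{tab:not} collects the symbols that recur in the proofs.
\begin{table}[ht]
\caption{Recurring symbols.}\label{tab:not}
\centering\small
\begin{tabular}{l|l}
\toprule
Symbol & Meaning\\
\midrule
$J(x)$, $d(x)$, $R_S(x)$ & Full-batch gradient matrix, its CA direction, and the squared norm of that direction\\
$\lambda_Q^*$, $d_Q$, $r(Q)$ & MGDA weight, CA direction, and norm of the direction for a matrix $Q$\\
$\kappa(Q)$ & Lipschitz constant of the direction map at $Q$\\
$W$, $s$, $\xi_m=-\log w_m$ & Loss scales, strength of the rescaling, and log-scales\\
$L$, $B$, $H$, $K$ & Smoothness constant, gradient bound, Hessian constant, and $L^2+BH$\\
$\delta$, $\epsilon$, $\tau$ & CA tolerance, stationarity tolerance, and $\delta^2/9$\\
\bottomrule
\end{tabular}
\end{table}

\section{Proof}\label{app:proof}
\subsection{Proof of Lemma~\ref{lem:lip}}
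\begin{proof}
Write $\lambda=\lambda_Q^*$, $\lambda'=\lambda_{Q'}^*$, $g=Q\lambda$ and $g'=Q'\lambda'$. Put
\[
E=Q'-Q,\qquad\eta=\|E\|,\qquad v=\lambda'-\lambda,\qquad D=g'-g,\qquad t=r(Q)\|v\|.
\]
Then $Qv=D-E\lambda'$ and $Q'v=D-E\lambda$. Isolation, evaluated at $\lambda'$, gives
\begin{equation}
\beta t^2\le\|g+Qv\|^2-\|g\|^2=2\langle g,Qv\rangle+\|D-E\lambda'\|^2.
\label{eq:a1}
\end{equation}
Optimality of $\lambda'$ for $Q'$ gives
\begin{equation}
0\ge\langle g',Q'v\rangle=\langle g,Qv\rangle+\langle g,Ev\rangle+\langle D,D-E\lambda\rangle.
\label{eq:a2}
\end{equation}
Eliminate $\langle g,Qv\rangle$ between~\eqref{eq:a1} and~\eqref{eq:a2}. Since $\|v\|\le\sqrt2$ and $\|\lambda'\|\le1$,
\[
\beta t^2+\|D\|^2\le-2\langle g,Ev\rangle-2\langle D,Ev\rangle+\|E\lambda'\|^2
\le2\eta t+2\sqrt2\,\eta\|D\|+\eta^2.
\]
Completing both squares,
\[
\beta\,(t-\eta/\beta)^2+\bigl(\|D\|-\sqrt2\,\eta\bigr)^2\le(3+1/\beta)\,\eta^2.
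\]
Hence $\|D\|\le(\sqrt2+\sqrt3+\beta^{-1/2})\eta$ and $t\le\bigl(\beta^{-1}+\sqrt{3\beta^{-1}+\beta^{-2}}\bigr)\eta\le(2\beta^{-1}+3/2)\eta$. These imply the two claims.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:iso}}
\begin{proof}
If $r(Q)=0$, then $r(QW)=0$ and~\eqref{eq:iso} is trivial. Assume $r(Q)>0$. For $\xi\in\R^M$ let $W_\xi=\diag(e^{-\xi_1},\dots,e^{-\xi_M})$. Then $W_\xi\sim\mathcal W_s$ when the $\xi_m$ are independent exponential variables with mean $s$.

\noindent\textbf{Step 1 (a convex potential).}
Let $A$ be any matrix with $M$ columns and $r(A)>0$. The substitution $\lambda_m=\nu_me^{\xi_m}/\sum_j\nu_je^{\xi_j}$ is a bijection of $\Delta^M$, and it gives $AW_\xi\lambda=A\nu/\sum_j\nu_je^{\xi_j}$. Therefore
\begin{equation}
-\log r(AW_\xi)=\max_{\nu\in\Delta^M}\Bigl\{\log\sum_m\nu_me^{\xi_m}-\log\|A\nu\|\Bigr\}.
\label{eq:lse}
\end{equation}
In particular, $\theta(\xi)\coloneqq-\log r(QW_\xi)$ is finite, convex and nondecreasing in each coordinate, and $\theta(\xi+c\mathbf 1)=\theta(\xi)+c$ for all $c\in\R$. All its subgradients thus lie in $\Delta^M$, and $\theta$ is $1$-Lipschitz.

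Let $\mathcal C$ be the set of $\xi$ for which some vector $\lambda(\xi)$ satisfies
\begin{equation}
\theta(\xi+v)\le\theta(\xi)+\langle\lambda(\xi),v\rangle+\frac{\|v\|^2}{2\beta}\qquad\text{for all }v\in\R^M.
\label{eq:touch}
\end{equation}
Letting $v\to0$ shows that every subgradient at $\xi$ equals $\lambda(\xi)$. So $\lambda(\xi)$ is unique, is a subgradient, and lies in $\Delta^M$. By compactness of $\Delta^M$, the set $\mathcal C$ is closed.

\noindent\textbf{Step 2 (contact implies isolation).}
Fix $\xi\in\mathcal C$ and $\nu\in\Delta^M$, and let $A=QW_\xi$. By~\eqref{eq:lse} for $A$ and Jensen's inequality,
\[
\theta(\xi+v)=-\log r(AW_v)\ge\langle\nu,v\rangle-\log\|A\nu\|.
\]
Compare this with~\eqref{eq:touch} at $v=\beta(\nu-\lambda(\xi))$, and use $\theta(\xi)=-\log r(A)$. The result is
\[
\|A\nu\|^2\ge r(A)^2\exp\bigl(\beta\|\nu-\lambda(\xi)\|^2\bigr).
\]
This forces $\lambda_A^*=\lambda(\xi)$ and implies~\eqref{eq:iso} for $A$. It remains to prove $\PP(\xi\in\mathcal C)\ge e^{-\beta/s}$.

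\noindent\textbf{Step 3 (a $1$-Lipschitz map from $\mathcal C$ onto $\R^M$).}
Define $\Pi(\xi)=\xi-\beta\lambda(\xi)$ on $\mathcal C$. Given $a\in\R^M$, the function $\theta(\xi)-\|\xi-a\|^2/(2\beta)$ attains its maximum, because $\theta$ is Lipschitz. A maximizer $\xi$ satisfies~\eqref{eq:touch} with $\lambda(\xi)=(\xi-a)/\beta$, so $\Pi(\xi)=a$. Thus $\Pi$ is onto.

Now take $\xi,\xi'\in\mathcal C$, with vectors $\lambda,\lambda'$. The subgradient inequality at $\xi'$ and~\eqref{eq:touch} at $\xi$ give
\[
\theta(\xi')+\langle\lambda',\xi+v-\xi'\rangle\le\theta(\xi)+\langle\lambda,v\rangle+\frac{\|v\|^2}{2\beta}.
\]
For $v=\beta(\lambda'-\lambda)$ this reads $\theta(\xi')+\langle\lambda',\xi-\xi'\rangle+\frac\beta2\|\lambda-\lambda'\|^2\le\theta(\xi)$. Adding the same inequality with the two points exchanged yields $\beta\|\lambda-\lambda'\|^2\le\langle\lambda-\lambda',\xi-\xi'\rangle$. Consequently,
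\[
\|\Pi(\xi)-\Pi(\xi')\|^2=\|\xi-\xi'\|^2-2\beta\langle\lambda-\lambda',\xi-\xi'\rangle+\beta^2\|\lambda-\lambda'\|^2\le\|\xi-\xi'\|^2.
\]

\noindent\textbf{Step 4 (volume comparison).}
For $u\ge0$ let $\Sigma_u=\{a\in\R^M:a\ge0,\ \mathbf 1^\top a\le u\}$. If $\Pi(\xi)\in\Sigma_u$, then $\xi=\Pi(\xi)+\beta\lambda(\xi)\in\Sigma_{u+\beta}$, since $\lambda(\xi)\in\Delta^M$. As $\Pi$ is onto, $\Sigma_u\subset\Pi(\mathcal C\cap\Sigma_{u+\beta})$. A $1$-Lipschitz map between subsets of $\R^M$ does not increase Lebesgue measure, so
\[
\operatorname{vol}(\mathcal C\cap\Sigma_{u+\beta})\ge\operatorname{vol}(\Sigma_u).
\]
On the nonnegative orthant, the density of $\xi$ is $s^{-M}e^{-\mathbf 1^\top\xi/s}=s^{-M-1}\int_{\mathbf 1^\top\xi}^\infty e^{-u/s}\,du$. By Fubini's theorem,
\[
\PP(\xi\in\mathcal C)=s^{-M-1}\int_0^\infty e^{-u/s}\operatorname{vol}(\mathcal C\cap\Sigma_u)\,du
\ge s^{-M-1}\int_0^\infty e^{-(u+\beta)/s}\operatorname{vol}(\Sigma_u)\,du=e^{-\beta/s}.\qedhere
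\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
The function $\kappa$ is lower semicontinuous by~\eqref{eq:P4}, hence measurable. Lemmas~\ref{lem:lip} and~\ref{lem:iso} with $\beta=\Lambda^{-2}$ give~\eqref{eq:tail}. Then~\eqref{eq:mean} follows from $\int_0^\infty(1-e^{-1/(s\Lambda^2)})\,d\Lambda=\sqrt{\pi/s}$.

For the converse we adapt the two-gradient example of~\cite{svaiter,more}. Let $q_1,q_2$ be unit vectors at the angle $\vartheta\in(0,\pi/2)$ with $\cot\vartheta=\Lambda$. Put $c=\cos\vartheta=(1+\Lambda^{-2})^{-1/2}$ and $A_\rho=[\rho q_1,q_2]$. Since $q_2-cq_1\perp q_1$ and $q_1/c-q_2\perp q_2$, we have $d_{A_c}=-cq_1$ and $d_{A_{1/c}}=-q_2$. For every $\rho\in[c,1/c]$, the triangle inequality gives
\[
\sin\vartheta=\|d_{A_c}-d_{A_{1/c}}\|\le\kappa(A_\rho)\bigl((\rho-c)+(1/c-\rho)\bigr)=\kappa(A_\rho)\frac{\sin^2\vartheta}{\cos\vartheta},
\]
so $\kappa(A_\rho)\ge\Lambda$. Take $Q=A_1$. Multiplying a matrix by a positive scalar does not change $\kappa$, so $\kappa(QW)=\kappa(A_{w_1/w_2})$. Finally, $|\log(w_1/w_2)|$ is exponential with mean $s$. Hence $w_1/w_2\in[c,1/c]$ with probability $1-c^{1/s}$, which proves~\eqref{eq:sharp}.
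\end{proof}

\subsection{Proof of Theorem~\ref{thm:smg}}
\begin{proof}
Let $\mathcal F_t$ be the history before $W_t$ and $Z_t$ are drawn. Put $E_t=Q_t-J(x_t)$ and $\kappa_t=\kappa(J(x_t)W_t)$. Conditionally on $\mathcal F_t$, the variable $\kappa_t$ obeys~\eqref{eq:tail}. Also $\E[\|E_t\|_F^2\mid\mathcal F_t,W_t]\le v_t$.

\noindent\textbf{CA error.}
Since $\|W_t\|\le1$, the definition of $\kappa$, \eqref{eq:P3} and~\eqref{eq:P4} show that every $Q'$ with $\|Q'-J(x_t)\|\le\eta$ satisfies
\begin{equation}
\|d_{Q'W_t}-d^{W_t}(x_t)\|^2\le\min\{\kappa_t^2\eta^2,\ 2B\eta+\eta^2\}.
\label{eq:mod}
\end{equation}
Suppose $\eta$ is random with $\E[\eta^2\mid\mathcal F_t,W_t]\le v$, and put $Y=1+2B/\sqrt v$. Given $\mathcal F_t$ and $W_t$, the right side of~\eqref{eq:mod} has expectation at most $v\min\{\kappa_t^2,Y\}$. Let $X=\max\{\kappa_t-4,0\}$. Then $\kappa_t^2\le32+2X^2$ and $\PP(X^2>u)\le1/(su)$, so
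\[
\E\min\{\kappa_t^2,Y\}\le32+2\int_0^Y\PP(X^2>u)\,du\le34+\frac2s\log Y.
\]
The right side of~\eqref{eq:mod} therefore has expectation at most $\Phi(v)$. Taking $Q'=Q_t$ and $\eta=\|E_t\|_F$ proves~\eqref{eq:ca}. Because $\|d_t\|\le B$, we may also take $\eta=\sqrt M\alpha LB$ and $Q'=J(y)$, simultaneously for all $y\in[x_t,x_{t+1}]$. These matrices depend on $W_t$, which is allowed because~\eqref{eq:mod} holds for every $Q'$. The triangle inequality now gives~\eqref{eq:edge}.

\noindent\textbf{Convergence.}
We adapt the descent argument of~\cite{chen26,more}. Let $m$ attain the minimum in $\Delta_0$, and let $q_{t,m}$ and $e_{t,m}$ be the $m$-th columns of $Q_t$ and $E_t$. From~\eqref{eq:P1} and $w_m\le1$ we get $\langle q_{t,m},d_t\rangle\le-\|d_t\|^2$. Smoothness, Young's inequality and $\alpha L\le1/2$ give
\[
f_{S,m}(x_{t+1})\le f_{S,m}(x_t)-\frac\alpha4\|d_t\|^2+\frac\alpha2\|e_{t,m}\|^2.
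\]
Summing, and using $2\sigma^2/|Z_t|\le v_t$, we obtain $\sum_{t<T}\E\|d_t\|^2\le4\Delta_0/\alpha+\sum_{t<T}v_t$. For $\lambda\in\Delta^M$, the vector $W_t\lambda$ is nonnegative with sum at least $w_{\min}$. Together with~\eqref{eq:P3}, this yields
\[
w_{\min}^2R_S(x_t)\le r(J(x_t)W_t)^2\le2\|d_t\|^2+2\|E_t\|_F^2.
\]
Here $w_{\min}$ is independent of $x_t$. Since $\E\max_m\xi_m=s\sum_{j\le M}1/j\le s\log(eM)$, Jensen's inequality gives
\begin{equation}
\E\,w_{\min}^{\,a}\ge(eM)^{-as}\qquad(a>0).
\label{eq:wmin}
\end{equation}
Taking expectations, summing over $t$ and using $a=2$ proves~\eqref{eq:conv}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lazy}}
\begin{proof}
For $\lambda\in\Delta^M$ let $\phi_\lambda(x)=\|J(x)\lambda\|^2$, so that $R_S=\min_\lambda\phi_\lambda$. We have $\nabla\phi_\lambda=2\nabla^2(\lambda^\top F_S)\,J\lambda$. Hence
\begin{equation}
\|\nabla\phi_\lambda(x)\|\le2L\|J(x)\lambda\|\le2LB,\qquad\nabla\phi_\lambda\text{ is $2K$-Lipschitz}.
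\label{eq:phi}
\end{equation}
Write $\phi_k=\phi_{\lambda_k}$ and $G_k(\ell)=(\phi_k-R_S)(x_k+\ell u_k)\ge0$. This gap is the maximum over $\lambda$ of $(\phi_k-\phi_\lambda)(x_k+\ell u_k)$. By~\eqref{eq:phi}, $G_k$ is $4LB$-Lipschitz and $G_k(\ell)+2K\ell^2$ is convex.

Put $\eta=\tau/(16B)$, and note that $\eta\le\sqrt\tau/16$ and $L\bar\ell\le\sqrt\tau$. Call a query \emph{accurate} if each column of its matrix is within $\eta$ of the true gradient. An accurate query estimates every $\phi_\lambda$, and hence $R_S$, within $2B\eta=\tau/8$. It therefore estimates the gap of every weight within $\tau/4$. In Steps 1--3 we consider the first $N\ge1$ edges of the path and assume that all queries used to build them are accurate. In particular, $G_k(0)\le\tau/4$ for $k<N$.

\noindent\textbf{Step 1 (CA accuracy on each edge).}
If the first test accepts $\bar\ell$, then $G_k(\ell_k)\le5\tau/4$. Otherwise the bisection maintains $G_k(\ell_-)\le5\tau/4$ and $G_k(\ell_+)\ge3\tau/4$, and it ends with $G_k(\ell_k)\le5\tau/4+4LB\underline\ell=9\tau/4$. In both cases, convexity gives for $0\le\ell\le\ell_k$
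\[
G_k(\ell)\le\max\{G_k(0),G_k(\ell_k)\}+2K\ell(\ell_k-\ell)\le\frac{9\tau}4+\frac\tau2\le3\tau.
\]
For $y=x_k+\ell u_k$, inequality~\eqref{eq:P2} then yields
\begin{equation}
\|d_k-d(y)\|\le\|d_k+J(y)\lambda_k\|+\|J(y)\lambda_k+d(y)\|\le\eta+L\bar\ell+\sqrt{3\tau}\le3\sqrt\tau=\delta.
\label{eq:path}
\end{equation}

\noindent\textbf{Step 2 (descent and length).}
Apply~\eqref{eq:P1} to the matrix queried at $x_k$. For every $m$ and every $y$ on edge $k$,
\[
\langle\nabla f_{S,m}(y),u_k\rangle\le-\|d_k\|+\eta+L\bar\ell\le-\epsilon+\frac{17}{48}\delta\le-\frac\epsilon2.
\]
So all objectives decrease, and the length $\mathcal L=\sum_{k<N}\ell_k$ is at most $2\Delta_0/\epsilon$.

\noindent\textbf{Step 3 (number of edges).}
In this step only, let $\lambda_N$ denote an exact MGDA weight at $x_N$. Then $\phi_k(x_k)\le R_S(x_k)+\tau/4$ for all $k\le N$. For $k<N$ it follows that
\[
G_k(\ell_k)\le\phi_k(x_{k+1})-\phi_{k+1}(x_{k+1})+\frac\tau4,\qquad
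0\le\phi_{k+1}(x_k)-\phi_k(x_k)+\frac\tau4.
\]
Add these inequalities, then expand $\phi_k$ at $x_k$ and $\phi_{k+1}$ at $x_{k+1}$ using~\eqref{eq:phi}. With $P_k=\nabla\phi_k(x_k)$,
\[
G_k(\ell_k)-\frac\tau2\le\ell_k\langle P_k-P_{k+1},u_k\rangle+2K\ell_k^2.
\]
If $\ell_k<\bar\ell$, then $G_k(\ell_k)\ge3\tau/4$. If $\ell_k=\bar\ell$, then $K\ell_k^2=\tau$ and $G_k(\ell_k)\ge0$. In either case,
\begin{equation}
\frac{\tau}{4\ell_k}\le\langle P_k-P_{k+1},u_k\rangle+3K\ell_k.
\label{eq:charge}
\end{equation}
Summation by parts gives
\[
\sum_{k<N}\langle P_k-P_{k+1},u_k\rangle=\langle P_0,u_0\rangle-\langle P_N,u_{N-1}\rangle+\sum_{k=1}^{N-1}\langle P_k,u_k-u_{k-1}\rangle.
\]
The two boundary terms total at most $4LB$. For $1\le k<N$, both $d_{k-1}$ and $d_k$ are within $\delta$ of $d(x_k)$ by~\eqref{eq:path}. Therefore
\[
\|d_k\|\,\|u_k-u_{k-1}\|\le2\|d_k-d_{k-1}\|\le4\delta,\qquad
\|P_k\|\le2L(\|d_k\|+\eta)\le4L\|d_k\|,
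\]
and each remaining term is at most $16L\delta$. Sum~\eqref{eq:charge} and use the Cauchy--Schwarz bound $\sum_{k<N}1/\ell_k\ge N^2/\mathcal L$:
\[
\frac{\delta^2N^2}{36\,\mathcal L}\le4LB+16L\delta N+3K\mathcal L.
\]
With $V=\sqrt K\mathcal L+B$ and $L\le\sqrt K$, this implies $(\delta N)^2\le576\,V\delta N+108V^2$. Hence $\delta N\le577V$, and so
\[
N\le N_0\coloneqq\bigl\lfloor577\,(2\sqrt K\Delta_0/\epsilon+B)/\delta\bigr\rfloor.
\]

\noindent\textbf{Step 4 (queries and samples).}
Since $\bar\ell/\underline\ell\le12B/\delta$, one edge uses at most $2+\lceil\log_2(12B/\delta)\rceil$ queries. Put
\[
N_{\rm q}=(N_0+1)\bigl(2+\lceil\log_2(12B/\delta)\rceil\bigr),\qquad
b=\bigl\lceil8B^2\eta^{-2}\log(eMN_{\rm q}/\gamma)\bigr\rceil.
\]
Given the past, the norm of the error in one column has mean at most $B/\sqrt b\le\eta/2$. Replacing one sample changes it by at most $2B/b$. By McDiarmid's bounded-differences inequality, it exceeds $\eta$ with probability at most $\exp(-b\eta^2/(8B^2))\le\gamma/(MN_{\rm q})$. So, with probability at least $1-\gamma$, none of the first $N_{\rm q}$ queries is inaccurate.

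On this event the algorithm stops within $N_{\rm q}$ queries, since otherwise it would build $N_0+1$ edges from accurate queries. Steps 1 and 2 apply to the whole output. At its endpoint, \eqref{eq:P3} gives $\sqrt{R_S}\le\epsilon+\eta\le2\epsilon$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
All implied constants in this proof are absolute.

\noindent\textbf{The instances.}
Fix smooth, compactly supported functions $\chi,\psi$ on $\R$ such that $\chi(t)=t$ on $[-2,2]$, $\psi$ is supported in $(-1/2,1/2)$, and $\psi'(0)=1$. Let $h\le1/2$ be the reciprocal of an integer, and let $I\le h^{-2}$ be a positive integer. For $z\in\R^I$ and $x=(x^1,x^2)$, define the two objectives
\[
f_{z,\pm}(x)=-\chi(x^1)\pm\bigl(A_z(x^1)+h\chi(x^2)\bigr),\qquad
A_z(t)=\frac1I\sum_{j=1}^Iz_j\,\psi\bigl(It-j+\tfrac12\bigr).
\]
For $\omega\in\{\pm1\}^I$, let $S_\omega$ list the points of $\{\pm1\}^I$ with multiplicities such that a uniform draw has independent coordinates with means $2h^2\omega_j$. A finite list suffices because $h$ is rational.

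The losses and their gradients are $\mathcal O(1)$, so $B,\sigma,\Delta_0=\mathcal O(1)$. The empirical objectives are $f_{z,\pm}$ with $z=2h^2\omega$, and the $i$-th derivative of $A_{2h^2\omega}$ is $\mathcal O(h^2I^{i-1})$. Thus $L=\mathcal O(1)$, and also $H=\mathcal O(1)$ when $I\le1/h$.

On the square $[-2,2]^2$, the empirical gradients are $(-1\pm a,\pm h)$, where $a=A_{2h^2\omega}'(x^1)=\mathcal O(h^2)$. Minimizing the norm over the segment between them gives
\begin{equation}
d(x)=(1-ta,\,-th),\qquad t=\text{the projection of }\frac a{a^2+h^2}\text{ onto }[-1,1].
\label{eq:hard}
\end{equation}
At $x^1=(j-\frac12)/I$ we have $a=2h^2\omega_j$. Since $h\le1/2$, this gives $t=\omega_j$, so the second coordinate of $d(x)$ is $-h\omega_j$.

\noindent\textbf{Information in a sample.}
A sampled gradient matrix at $x$ depends on $z$ only through $z_j$ if $x^1\in((j-1)/I,j/I)$. Outside these strips it does not depend on $z$. Let $N_j$ count the samples drawn in strip $j$. Let $\PP_\omega$ be the law of everything the method observes, and let $\omega^{(j)}$ be $\omega$ with sign $j$ reversed. Signs with means $2h^2$ and $-2h^2$ have Kullback--Leibler divergence at most $C_1h^4$, for an absolute $C_1$. The chain rule gives
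\begin{equation}
\mathrm{KL}(\PP_\omega\,\|\,\PP_{\omega^{(j)}})\le C_1h^4\,\E_\omega N_j.
\label{eq:kl}
\end{equation}

\noindent\textbf{Parts (a) and (b).}
Take $x_0=0$ and $h=1/\lfloor1/(2\delta)\rfloor\in[2\delta,4\delta]$. Use $I=1/h$ for (a) and $I=1/h^2$ for (b). By~\eqref{eq:hard}, $d(x)=(1,0)+\mathcal O(\delta)$ on the square. For small $\delta$, no point of the square has $R_S\le4\epsilon^2$, so a successful path must leave it. Until it does, its directions are $(1,0)+\mathcal O(\delta)$. It therefore crosses every line $x^1=(j-\frac12)/I$ inside the square. Since $h\ge2\delta$, its slope at that crossing has sign $-\omega_j$. The method thus recovers all of $\omega$ with probability at least $3/4$.

An exact query depends on at most one $\omega_j$. If $\omega$ is uniformly random and fewer than $I$ queries are made, some sign stays uniform given the answers, and recovery has probability at most $1/2$. So $I$ queries are needed. With sampled gradients, recovery implies that $\PP_\omega$ and $\PP_{\omega^{(j)}}$ are at total variation distance at least $1/2$. Pinsker's inequality and~\eqref{eq:kl} give $\E_\omega N_j\ge1/(2C_1h^4)$ for every $j$. So $I/(2C_1h^4)$ samples are needed. Substituting the two values of $I$ proves (a) and (b).

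\noindent\textbf{Part (c).}
Take $I=1$ and $x_0=(1/2,0)$. Choose $h=\Theta(b^{-1/4})$ with $C_1h^4b\le1/2$. By~\eqref{eq:kl} and Pinsker's inequality, the laws for $\omega=\pm1$ are at total variation distance at most $1/2$. Hence, for one of the two problems, the second coordinate of the estimate fails to have sign $-\omega$ with probability at least $1/4$. Its error is then at least $h$, so the mean-square error is at least $h^2/4=\Omega(b^{-1/2})$.
\end{proof}

\end{document}
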